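# POLYNOMIAL LOWER BOUNDS FOR KERNEL FUNCTION BASED INTERIOR-POINT ALGORITHMS ON TWO FAMILIES OF RANDOM SEMIDEFINITE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Interior-point methods (IPMs) are commonly expected to need far fewer iterations on random semidefinite optimization (SDO) problems than in the worst case. We prove polynomial lower bounds for feasible primal-dual IPMs on two random families. The first is the Max-Cut relaxation of a dense random graph with a sufficiently strong, unbalanced planted cut. Here the long-step Nesterov–Todd method, with centering parameter bounded away from zero, needs $\Omega(\sqrt n)$ iterations to reduce the duality gap by a constant factor, whatever its step sizes. So do large-update methods based on the usual kernel functions of quadratic growth, if their steps do not increase the barrier function and do not overshoot. For the self-concordant exponential kernel, with a threshold at most a small multiple of $n$, we obtain $\Omega(\sqrt n/\log^2n)$ for descent steps in arbitrary directions. The exponent $1/2$ matches the best worst-case upper bound. The second family has $m$ independent Gaussian constraints, where $n^{1/3+\delta}\le m\le n^{2-\delta}$. Here the same large-update methods, with a fixed threshold, need $\Omega((n^2/m)^{1/10})$ iterations, up to a factor $\log^2n$ for the exponential kernel.

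**Key words:** *semidefinite optimization, interior-point methods, kernel function, average-case complexity, lower bound*

**Mathematics Subject Classification:** *90C22, 90C51, 60B20*

---

## 1 Introduction

Primal-dual interior-point methods (IPMs) reduce the duality gap of a semidefinite optimization (SDO) problem of order $n$ by a constant factor in $O(\sqrt n)$ iterations [16]. For methods that take short steps in the local primal-dual metric, this order cannot be improved [17]. Long-step and large-update methods have no such built-in restriction, and they are much faster in computations. Peng et al. [18] and Bai et al. [5] used kernel functions to bring their worst-case bounds close to the short-step bound. Behind this work lies the question of whether a power of $n$ is needed at all on ordinary problems.

The known lower bounds concern specially designed instances. For linear optimization (LO), Todd and Ye [21] obtained the order $n^{1/3}$ for long-step methods. Deza et al. [8] and Allamigeon et al. [1] constructed central paths with many turns. Dunagan et al. [9] pointed out that no polynomial lower bound was known for well-conditioned LO problems. Work on random problems has sought upper bounds instead. Ye [22] and Anstreicher et al. [3] analyzed Todd's models [20], and Mizuno et al. [14] gave a heuristic argument that wide-neighborhood methods need only a logarithmic factor in $n$.

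Zhang, Bai and Ma [23] proposed a large-update method for SDO based on the self-concordant kernel function
$$\psi_{\exp}(t)=e^t+e^{1/t}-2e .$$
In their tests on random problems, the iteration counts grow with $n$ and hardly depend on the kernel. Their kernel also has an unusual feature: it is exponentially steep on both sides, so it keeps the *largest* eigenvalue of $XS$ under control. This paper starts from these two observations.

We show that control of this eigenvalue forces a polynomial number of iterations on natural random problems, and that the usual Nesterov–Todd (NT) steps provide such control automatically. The reason is geometric. On these problems a large part of the trace of $X$ concentrates on few eigenvectors while the duality gap is still large. A bound on $XS$ then holds $S$ very close to a curved part of the boundary of the dual feasible set, where all feasible chords are short. Yet the dual central path still has a long way to go along this boundary.

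Table 1 lists the results. The terms are defined in Section 2. All bounds hold with probability tending to one, for a fixed kernel and fixed parameters, from the starting points given there. To our knowledge, they are the first polynomial lower bounds for long-step or large-update IPMs in standard random models.

Table 1: Lower bounds for the number of iterations.

| Problems | Method | Restrictions | Lower bound |
|---|---|---|---|
| Unbalanced planted Max-Cut, (2.2) | long-step NT | centering parameter bounded below | $\Omega(\sqrt n)$ |
| | standard kernel | $\tau=O(n)$, non-overshooting descent steps | $\Omega(\sqrt n)$ |
| | $\psi_{\exp}$ | $\tau\le cn$, any descent steps | $\Omega(\sqrt n/\log^2n)$ |
| | growth $t^p$, $p>2$ | $\tau\le cn$, any descent steps | $\Omega(n^{1/2-1/p})$ |
| Gaussian, $n^{1/3+\delta}\le m\le n^{2-\delta}$ | standard kernel | fixed $\tau$, non-overshooting steps | $\Omega((n^2/m)^{1/10})$ |
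| | $\psi_{\exp}$ | $\tau\le cn^{1/5}m^{2/5}/\log^2n$, any descent steps | $\Omega((n^2/m)^{1/10}/\log^2n)$ |

Several ingredients come from earlier work. Counting the segments of a polygonal trajectory is the approach of [1, 2], and using many barrier terms to push the central path toward the boundary is the idea of [8]. The dual certificate for a planted cut is standard [6]. For the Max-Cut relaxation with Gaussian weights, concentration on about $n^{2/5}$ eigenvectors was found in statistical physics [4], and this scale was recently proved for the optimal rank by Esfandiari and Hajiaghayi [11]. The same scale occurs in Section 4 when $m=n$, but we use no result of these two papers.

Section 2 describes the methods and the random problems. Section 3 treats the Max-Cut relaxation and Section 4 the Gaussian problems. Section 5 discusses the limits of the results.

Our notation is as follows. $E$ is the identity matrix, $\mathbf 1$ is the all-one vector, and $A\bullet B=\mathbf{Tr}(A^TB)$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_n=\lambda_{\max}$. The letter $c$ denotes small positive constants that may change from line to line. These constants, and those in $O(\cdot)$, depend only on the fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if, for each $k$, it fails with probability at most $n^{-k}$ for large $n$.

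## 2 Preliminaries

### 2.1 The central path and the height of a step

We consider the pair
$$\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\qquad \max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\}.$$
Any two feasible pairs satisfy
$$(X-X')\bullet(S-S')=0. \tag{2.1}$$
Hence the *gap* $X\bullet S$ is affine along feasible segments. The $\mu$-center is the strictly feasible pair with $XS=\mu E$.

For a strictly feasible pair, let $D\succ0$ be the NT scaling matrix, and put
$$W:=D^{-1}XD^{-1}=DSD,\qquad V:=W/\sqrt\mu .$$
The matrices $W^2$ and $XS$ are similar.

**Definition 2.1.** A *step* is a segment from a strictly feasible pair $(X,S)$ to a strictly feasible pair $(X^+,S^+)$. Its *height* is the maximum of $\lambda_{\max}(XS)$ over the segment. It is an *NT step with right-hand side* $\phi$ if
$$D_X+D_S=\phi(W),\quad\text{where}\quad D_X:=D^{-1}(X^+-X)D^{-1},\quad D_S:=D(S^+-S)D .$$

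The step size is included in the scalar function $\phi$.

**Lemma 2.2.** *The height of an NT step is at most $a^2$, where $a=\max\{\|W\|,\|W+\frac12\phi(W)\|\}$.*

*Proof.* At a point of the step, $XS$ is similar to $PQ$, where $P=W+tD_X\succ0$, $Q=W+tD_S\succ0$ and $0\le t\le1$. Since $P+Q\preceq2aE$, we have $P\preceq2aE-Q\preceq a^2Q^{-1}$. □

### 2.2 Kernel functions and algorithms

A *kernel function* is a $C^2$ function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at both ends. We write $\Psi(V)=\mathbf{Tr}\,\psi(V)$. The logarithmic kernel is $\psi_{\log}(t)=\frac{t^2-1}2-\log t$, and $\psi_{\log}(t)\ge\frac12(t-1)^2$.

We call $\psi$ *standard* if
$$k(t):=t^2-t\psi'(t)$$
is positive and nonincreasing. This class contains the kernels with $\psi'(t)=t-t^{-q}$, $q\ge1$, and the four kernels of quadratic growth tested in [23]. Since $k(1)=1$, a standard kernel has quadratic growth and satisfies $\psi''>1$ and $\psi\ge\psi_{\log}$. Comparing the functions at $0$, $1$ and $\infty$ also gives $\psi_{\exp}\ge c\,\psi_{\log}$.

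> **Input:** a threshold $\tau>0$, an accuracy $0<\epsilon\le1$, a fixed $\theta\in(0,1)$, and a starting point $(X^0,S^0,\mu^0)$.
>
> **while** $n\mu\ge\epsilon$ **do**
>
> $\qquad\mu:=(1-\theta)\mu$;
>
> $\qquad$**while** $\Psi(V)>\tau$ **do** take a step.

Figure 1: Generic large-update algorithm.

We count the steps. A *descent step* is a step, in any direction, on which $\Psi(V)$ never exceeds its initial value. This includes every step accepted on the basis of the usual convex majorant of $\Psi$, as in [5, 18, 23].

A *non-overshooting step* is an NT step with $\phi(w)=-\alpha\sqrt\mu\,\psi'(w/\sqrt\mu)$, where $\alpha>0$ and $\alpha\psi''\le1$ on the smallest interval containing $1$ and the spectrum of $V$. Unlike the usual default step sizes, this rule allows $\alpha$ to be independent of $n$ whenever $V$ and $V^{-1}$ are bounded.

**Lemma 2.3.** *Let $\tau$ and the initial value of $\Psi$ be $O(n)$.*

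*(i) If $\psi=\psi_{\exp}$ and all steps are descent steps, their heights are $O(\mu\log^2n)$.*

*(ii) If $\psi(t)=\Theta(t^p)$ as $t\to\infty$, with $p\ge2$, and all steps are descent steps, their heights are $O(\mu n^{2/p})$ and the gap is $O(n\mu)$ throughout.*

*(iii) A non-overshooting step satisfies $\|W+\frac12\phi(W)\|\le\max\{\|W\|,\sqrt\mu\}$.*

*Proof.* An update multiplies $V$ by $\gamma=(1-\theta)^{-1/2}$. In (i), $\|V\|=O(\log n)$ before an update. So $\Psi\le n^{O(1)}$ after it and on the following steps, which gives $\|V\|=O(\log n)$ there.

In (ii), $\psi(\gamma t)=O(1+\psi(t))$ for all $t>0$. Thus $\Psi=O(n)$ and $\mathbf{Tr}\,V^p=O(n)$ throughout.

In (iii), for an eigenvalue $t$ of $V$, the number $t-\frac\alpha2\psi'(t)$ is at most $t$ if $t\ge1$, and at most $1$ if $t\le1$. Moreover $W+\frac12\phi(W)\succ0$ by feasibility. □

We also consider the *long-step NT method* [15]. Fix $\gamma,\sigma\in(0,1)$ and write $g=X\bullet S/n$. The method takes NT steps with
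$$\phi(w)=\alpha(\sigma'g/w-w),\qquad 0<\alpha\le1,\quad\sigma\le\sigma'\le1 .$$
The numbers $\alpha$ and $\sigma'$ may be chosen by any rule that keeps the iterates in the wide neighborhood $\lambda_1(XS)\ge\gamma g$.

### 2.3 The random problems

**Planted Max-Cut problems.** Fix $\nu,p_1,p_2\in[0,1]$ with
$$0<\nu<\tfrac12,\qquad \nu p_1>(1-\nu)p_2 . \tag{2.2}$$
Split $n$ vertices into two sides, one of size $\lfloor\nu n\rfloor$. Insert edges independently, with probability $p_1$ between the sides and $p_2$ within a side. With $M$ the adjacency matrix, the Max-Cut relaxation [12] is
$$\min\{(M/n)\bullet X:\ X_{ii}=1\ (1\le i\le n),\ X\succeq0\}. \tag{2.3}$$
We start from $X^0=E$ and $S^0=\mu^0E+M/n$, with a fixed $\mu^0\ge2$. Since $\|M/n\|_F\le1$, this point has $\Psi=O(1)$.

**Gaussian problems.** A GOE matrix is a centered Gaussian symmetric matrix $G$ with $\mathrm{Var}(G\bullet Y)=\frac2n\|Y\|_F^2$ for symmetric $Y$. Let $A_1,\dots,A_m$ be independent GOE matrices, $b_i=\mathbf{Tr}A_i$ and $C=E$. We start from $X^0=S^0=E$ and $\mu^0=1$. This is the SDO version of a model of Todd [20]. It is also the construction of [23], with Gaussian constraints and the identity as starting point.

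We need two published results. The first is the Gordon–Slepian comparison [13], in the form used in [19].

**Lemma 2.4.** *Let the matrix $\Gamma$ and the vectors $g,g'$ have independent standard normal entries. Let $u,w$ range over compact sets, and let $f(u,w)$ be continuous. For every $a$,*
$$\Pr\Big\{\min_w\max_u\,[u^T\Gamma w+f]<a\Big\}\le2\Pr\Big\{\min_w\max_u\,[\,|w|\,g^Tu+|u|\,g'^Tw+f]\le a\Big\}.$$
*The same holds with $\min_u$ in place of $\max_u$ on both sides.*

Let $\varrho(x)=\frac1{2\pi}\sqrt{x(4-x)}$ on $[0,4]$, and define $\gamma_j$ by $\int_0^{\gamma_j}\varrho=j/n$. Then $\gamma_j=\Theta((j/n)^{2/3})$.

**Lemma 2.5** (Theorem 2.2 in [10])**.** *For each fixed $a>0$, a GOE matrix satisfies $\max_j|\lambda_j(G)+2-\gamma_j|\le n^{-2/3+a}$ w.o.p.*

Since $\mathbf{Tr}\,G$ has variance $2$, this also holds for the *traceless GOE matrix* $G-(\mathbf{Tr}\,G/n)E$.

## 3 Analysis for Max-Cut Relaxations

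Let $z\in\{\pm1\}^n$ describe a cut, and put
$$A=-\mathrm{diag}(z)M\,\mathrm{diag}(z)/n,\qquad d=A\mathbf 1,\qquad S^*=\mathrm{diag}(d)-A,\qquad\Pi=E-\mathbf{11}^T/n .$$
Conjugation by $\mathrm{diag}(z)$ preserves the constraints of (2.3) and all notions of Section 2. So we may take the cost matrix to be $-A$. Dual slacks then have the form $S=\mathrm{diag}(y)-A$. Note that $A_{ii}=0$, $|A_{ij}|\le1/n$ and $S^*\mathbf 1=0$.

We call the graph *$\delta$-admissible*, where $0<\delta\le1$, if for some $z$
$$S^*\succeq\delta\Pi\qquad\text{and}\qquad\min_t\frac1n\sum_i|d_i-t|\ge\delta . \tag{3.1}$$
The first condition says that the cut is certified by a well-conditioned, strictly complementary dual solution. It implies $\delta/2\le d_i\le1$.

**Lemma 3.1.** *Under (2.2), the planted graph is $\delta$-admissible w.o.p. for a fixed $\delta>0$.*

*Proof.* Take the planted cut. Up to $O(1/n)$, the mean of $d_i$ is $d'=(1-\nu)p_1-\nu p_2$ on one side and $d''=\nu p_1-(1-\nu)p_2$ on the other. By (2.2), $d'>d''>0$. The eigenvalues of the mean of $S^*$ on $\mathbf 1^\perp$ are $p_1$, $d'+O(1/n)$ and $d''+O(1/n)$.

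By Hoeffding's inequality, all $d_i$ are within $o(1)$ of their means w.o.p. The same inequality, applied to quadratic forms on a $\frac14$-net of the sphere, shows that $A$ is within $o(1)$ of its mean in spectral norm. Both conditions follow. □

The rest of this section is deterministic and applies to every $\delta$-admissible graph. The complete bipartite graphs $K_{k,2k}$ are examples.

### 3.1 The length of a step

We measure dual motion in the coordinates
$$q_i=\frac1{1+y_i},\qquad q_i^*=\frac1{1+d_i},\qquad Q=\mathrm{diag}(q),\quad Q^*=\mathrm{diag}(q^*).$$
For a feasible pair we have $y\ge0$ and $S\preceq Q^{-1}$. Hence
$$\|QS^{1/2}\|\le1,\qquad X\bullet S=X\bullet S^*+\mathbf 1^TS\mathbf 1 . \tag{3.2}$$
Since $S\mathbf 1=y-d$, it follows that
$$|q-q^*|^2\le|QS\mathbf 1|^2\le\mathbf 1^TS\mathbf 1\le X\bullet S. \tag{3.3}$$

**Lemma 3.2.** *If a step has height at most $h$, and gap at most $\delta^2n/4$ at both ends, then $|q^+-q|\le12\sqrt h/\delta$.*

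*Proof.* Let $(\bar X,\bar S)$ be the midpoint of the step and $x=\bar X\mathbf 1/n$. Then $|x_i|\le1$, and (3.1) and (3.2) give
$$\frac1n\sum_i(1-x_i)=\frac{\Pi\bullet\bar X}n\le\frac{S^*\bullet\bar X}{\delta n}\le\frac\delta4 .$$
Using $|A_{ij}|\le1/n$ and $\bar X\bar S\bar X\preceq h\bar X$, we obtain
$$(Ax)_i\ge d_i-\frac\delta4\ge\frac\delta4\quad\text{for all }i,\qquad x^T\bar Sx\le h. \tag{3.4}$$
So $x^TSx$ and $x^TS^+x$ are at most $2h$. By (3.2), $|QSx|$ and $|Q^+S^+x|$ are at most $\sqrt{2h}$. Now multiply the identity
$$(y_i^+-y_i)(Ax)_i=y_i(S^+x)_i-y_i^+(Sx)_i$$
by $q_iq_i^+$. This yields
$$\frac\delta4\,|q_i^+-q_i|\le|(Q^+S^+x)_i|+|(QSx)_i| .$$
Taking Euclidean norms proves the lemma. □

### 3.2 The distance to be covered

**Lemma 3.3.** *There is $\eta\in(0,\delta^2/4]$, depending only on $\delta$, with the following property. If $0<\mu\le1$ and a strictly feasible pair satisfies*
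$$\|V-E\|_F\le\eta\sqrt n,\qquad\lambda_{\max}(XS)\le\eta^2\mu^2n,$$
*then $|q-q^*|>\eta\mu\sqrt n$.*

*Proof.* Suppose that $|q-q^*|\le\eta\mu\sqrt n$. In this proof, $\mathcal O(t)$ denotes a quantity indexed by $i$ whose root mean square is $O(t)$. All constants depend only on $\delta$.

Let $U=X^{1/2}$. Its rows $u_i$ are unit vectors. If $\bar u$ is their mean, the rows of $\Pi U$ are $u_i-\bar u$. We compute the lengths of these rows in two ways.

Since $QS=E-Q(E+A)$, we have
$$Q^*S^*U=QSU+R,\qquad R=(Q-Q^*)(E+A)U. \tag{3.5}$$
The rows of $(E+A)U$ have length at most $2$, so $\|R\|_F\le2\eta\mu\sqrt n$. Also $\|QSU\|\le\|S^{1/2}U\|\le\eta\mu\sqrt n$. As $q_i^*\ge\frac12$, (3.1) gives
$$\|\Pi U\|\le\|S^*U\|/\delta\le6\eta\mu\sqrt n/\delta. \tag{3.6}$$
Expanding $|u_i|^2=1$ and using (3.6), we get
$$|u_i-\bar u|^2=1-|\bar u|^2-2\langle u_i-\bar u,\bar u\rangle=1-|\bar u|^2+\mathcal O(\eta\mu). \tag{3.7}$$

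For the second computation, put $\tilde V=(S^{1/2}XS^{1/2}/\mu)^{1/2}$. This matrix has the same eigenvalues as $V$. Let $f_i$ be the $i$-th column of $S^{1/2}Q$, so that $|f_i|=q_i\sqrt{y_i}=\sqrt{q_i(1-q_i)}$. By (3.2), $\sum_i|(\tilde V-E)f_i|^2\le\eta^2n$. Therefore the $i$-th row of $QSU$ has length
$$\sqrt\mu\,|\tilde Vf_i|=\sqrt{\mu q_i(1-q_i)}+\mathcal O(\eta\sqrt\mu)=q_i^*\sqrt{\mu d_i}+\mathcal O(\eta\sqrt\mu).$$
The last equality uses $q_i^*(1-q_i^*)\ge\delta/8$.

The $i$-th row of $S^*U=S^*\Pi U$ differs from $d_i(u_i-\bar u)$ by a row of $A\Pi U$. That row has length at most $\|\Pi U\|/\sqrt n=O(\eta\mu)$. Comparing row lengths in (3.5) thus gives
$$|u_i-\bar u|=\sqrt{\mu/d_i}+\mathcal O(\eta\sqrt\mu).$$
Square this relation, apply the Cauchy–Schwarz inequality, and compare with (3.7). We find that
$$\frac1n\sum_i|1/d_i-t|=O(\eta)$$
for some $t$. Since $1/d_i\ge1$, we may take $t\ge1$, and then $|d_i-1/t|\le|1/d_i-t|$. For small $\eta$ this contradicts (3.1). □

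### 3.3 Complexity bounds

From now on, $\eta$ is the constant of Lemma 3.3. The first theorem makes no assumption on the search directions.

**Theorem 3.4.** *Consider $K$ consecutive steps of height at most $h$ for a $\delta$-admissible graph, with gap at most $\eta n$ at all iterates. Suppose that, for some $\mu>0$, the first iterate satisfies $\|V-E\|_F\le\eta\sqrt n$ and the last has gap at most $\eta^2\mu^2n/4$. Then*
$$K\ge\frac{\delta\eta\mu}{24}\sqrt{\frac nh}.$$

*Proof.* The first gap is $\mu\|V\|_F^2\ge\frac9{16}\mu n$. So $\mu\le1$ and $K\ge1$, which proves the claim if $h>\eta^2\mu^2n$.

Otherwise Lemma 3.3 gives $|q-q^*|>\eta\mu\sqrt n$ at the first iterate, while (3.3) gives $|q-q^*|\le\frac12\eta\mu\sqrt n$ at the last. The claim now follows from Lemma 3.2. □

A method that works in a wide neighborhood need not return to the central path by design. We show next that it returns automatically if it takes few steps.

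For an NT step, let $w_i$ be the eigenvalues of $W$. Put $\omega_i=w_i^2$ and $\omega_i'=w_i^2+w_i\phi(w_i)$, so that $\omega'$ is the linear prediction for the spectrum of $X^+S^+$. Write $\mathrm{av}$ and $\mathrm{sd}$ for the mean and the standard deviation of the entries of a vector. We call the step *$\sigma$-centering* if, for some $a\in[0,1]$,
$$\mathrm{sd}(\omega')\le(1-a)\,\mathrm{sd}(\omega),\qquad\mathrm{av}(\omega')\ge(1-a+\sigma a)\,\mathrm{av}(\omega). \tag{3.8}$$

**Theorem 3.5.** *For all $h>0$ and $\delta,\sigma\in(0,1)$ there are $c,\epsilon_0>0$ such that the following holds for every $\delta$-admissible graph. Any sequence of $\sigma$-centering NT steps with*
$$\|W\|^2\le h,\qquad\|W+\tfrac12\phi(W)\|^2\le h$$
*that reduces the gap from at least $n$ to at most $\epsilon_0n$ has at least $c\sqrt n$ steps.*

*Proof.* By Lemma 2.2, all heights are at most $h$. We first show that a step with gap at most $\eta n$ at both ends satisfies
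$$\|D_S\|_F=O(1). \tag{3.9}$$
At any point of the step, the $i$-th row of $SX^{1/2}$ has length at least $y_i-1$. Its squared length is $(SXS)_{ii}\le hy_i$. Hence $y_i=O(1)$, and Lemma 3.2 gives $\|S^+-S\|_F=O(1)$.

Let $\bar S=\mathrm{diag}(\bar y)-A$ and $x$ be as in (3.4). Then $|\bar Sx|=O(1)$ and $(\bar Sx)_i\le\bar y_i-\delta/4$. So only $O(1)$ indices have $\bar y_i\le\delta/8$. Since $\|A\|_F\le1$, the Hoffman–Wielandt inequality shows that only $O(1)$ eigenvalues of $\bar S$ are below $\delta/16$.

Write $T=\bar S^{-1/2}(S^+-S)\bar S^{-1/2}$ in an eigenbasis of $\bar S$. We have $\|T\|\le2$, because $S,S^+\succ0$. So the $O(1)$ rows and columns belonging to small eigenvalues have Frobenius norm $O(1)$. The remaining block has Frobenius norm at most $16\|S^+-S\|_F/\delta$. Thus $\|T\|_F=O(1)$.

Both $W+D_X$ and $W+D_S$ lie between $0$ and $2W+\phi(W)\preceq2\sqrt hE$. Hence $\|D\bar SD\|\le2\sqrt h$, and $\|D_S\|_F\le\|D\bar SD\|\,\|T\|_F$ proves (3.9).

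Let $\omega^+$ be the spectrum of $X^+S^+$. Consider the three products
$$(W+D_X)(W+D_S),\qquad(W+D_X)W,\qquad(W+\phi(W))W .$$
The first has spectrum $\omega^+$ and the third has spectrum $\omega'$. Consecutive products share a positive definite factor of norm $O(1)$, and their other factors differ by $D_S$. Symmetrize with the square root of the common factor and apply the Hoffman–Wielandt inequality. The ordered vectors $\omega^+$ and $\omega'$ are then at distance $O(1)$, so
$$\mathrm{sd}(\omega^+)\le\mathrm{sd}(\omega')+O(n^{-1/2}). \tag{3.10}$$
Moreover, $\mathrm{av}(\omega^+)=\mathrm{av}(\omega')$ for every NT step, since $D_X\bullet D_S=0$.

Let $g_k$ and $s_k$ be the mean and the standard deviation of the spectrum of $XS$ at iterate $k$, for $0\le k\le K$. By (3.8), $g_{k+1}\ge\sigma g_k$. Take a small constant $\mu_1<\sigma\eta$ and set $\epsilon_0=(\eta\sigma\mu_1)^2/4$.

Let $j-1$ be the last index with $g_{j-1}>\eta$, and let $l$ be the first index after $j$ with $g_l\le\mu_1$. Then $g_j\ge\sigma\eta$ and $g_l\ge\sigma\mu_1$. Let $P$ be the product of the factors $1-a$ for the steps from $j$ to $l$. Since $1-a+\sigma a\ge(1-a)^{1-\sigma}$, we have $g_l\ge P^{1-\sigma}g_j$. By (3.8) and (3.10), $s_l\le Ph+O(K/\sqrt n)$. Therefore
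$$\frac{s_l}{g_l}\le h\,(\sigma\eta)^{-1/(1-\sigma)}\mu_1^{\sigma/(1-\sigma)}+O\Big(\frac K{\sigma\mu_1\sqrt n}\Big).$$
Choose $\mu_1$ so that the first term is at most $\eta/2$. If the second term exceeds $\eta/2$, we are done. Otherwise iterate $l$ satisfies $\|V-E\|_F\le\|V^2-E\|_F\le\eta\sqrt n$ for $\mu=g_l$. Theorem 3.4 then applies to the remaining steps. □

**Corollary 3.6.** *The following holds for every $\delta$-admissible graph with $n$ large, and hence w.o.p. for the planted Max-Cut problems.*

*(i) The long-step NT method needs $\Omega(\sqrt n)$ steps to reduce the gap by a sufficiently large constant factor.*

*(ii) The same is true of the generic algorithm with a standard kernel, any threshold $\tau=O(n)$, and non-overshooting descent steps.*

*(iii) Let $\tau\le cn$ and allow arbitrary descent steps. The generic algorithm takes $\Omega(\sqrt n/\log^2n)$ steps with $\psi_{\exp}$, and $\Omega(n^{1/2-1/p})$ steps with a kernel of growth $\Theta(t^p)$, $p>2$.*

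*Proof.* (i) Here $\omega_i'=(1-\alpha)\omega_i+\alpha\sigma'g$. So (3.8) holds with $a=\alpha$, and $g\le\mu^0$ throughout. Moreover,
$$w_i+\tfrac12\phi(w_i)\le(1-\tfrac\alpha2)\|W\|+\tfrac\alpha2\sqrt{\mu^0/\gamma}.$$
By Lemma 2.2 and induction, Theorem 3.5 applies with $h=\max\{\mu^0+1,\mu^0/\gamma\}$.

(ii) Lemmas 2.2 and 2.3(iii) allow us to take $h=\mu^0+1$. We have $\omega_i'=\mu F(\omega_i/\mu)$, where $F(t^2)=(1-\alpha)t^2+\alpha k(t)$. Since $k$ is nonincreasing, $F'\le1-\alpha$. On the interval spanned by the spectrum of $V$, we also have
$$F'(t^2)=1-\tfrac\alpha2\big(\psi''(t)+\psi'(t)/t\big)\ge0,$$
because $\psi'(t)/t\le1\le\psi''(t)\le1/\alpha$. This gives the first inequality of (3.8) with $a=\alpha$.

By Lemma 2.3(ii), $\mathbf{Tr}\,V^2=O(n)$. So half of the eigenvalues of $V$ are bounded by a constant, and $\mathbf{Tr}\,k(V)\ge\sigma\,\mathbf{Tr}\,V^2$ for a constant $\sigma\in(0,1)$. This is the second inequality of (3.8), and Theorem 3.5 applies.

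(iii) These kernels are bounded below by a multiple of $(t-1)^2$. So for small $c$, every outer iteration ends with $\|V-E\|_F\le\eta\sqrt n$, and the final gap is $O(1)$. Apply Theorem 3.4 and Lemma 2.3 to the steps that follow a suitable outer iteration. For $\psi_{\exp}$, take the first one with $\mu\le c/\log^2n$, so that $h\le\eta$. For growth $t^p$, take the first one with $\mu\le c$, so that $h=O(n^{2/p})$. □

## 4 Analysis for Gaussian Problems

We now show that the same obstruction arises without a planted solution. Fix $\delta>0$, assume $n^{1/3+\delta}\le m\le n^{2-\delta}$, and put
$$\kappa=\Big(\frac{105\pi m}{8n^2}\Big)^{2/5},\qquad r=n\kappa^{3/2}.$$
Then $n^{-2/3+c}\le\kappa\le n^{-c}$ and $r\ge n^c$. We shall prove that the dual variable must travel a distance of order $\kappa^{1/2}$ in steps of length $O(\kappa^{3/4})$.

We first work with a normalized problem. Let $B_0,\dots,B_{m-1}$ be independent traceless GOE matrices, and let $B(y)=\sum_{i\ge1}y_iB_i$ for $y\in\mathbf R^{m-1}$. A *normalized pair* consists of
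$$X\succ0\ \text{ with }\ \mathbf{Tr}X=1,\ \ B_i\bullet X=0\ (i\ge1),\qquad S=B_0+B(y)-\lambda E\succ0 .$$
It satisfies $B_0\bullet X=\lambda+X\bullet S$.

### 4.1 Location of the central path

**Lemma 4.1.** *Let $0<\mu\le\frac12$ and $\gamma_1<s\le2\kappa$. Put $p_j=(s-\gamma_j)_+$ and $\zeta=|p|$. Then*
$$\zeta^2=\frac{16n}{105\pi}\big(s^{7/2}+O(\kappa^{7/2}n^{-c})\big), \tag{4.1}$$
*and the minimum $I(\mu,\zeta)$ of*
$$\sum_j\gamma_jx_j+\zeta|x|-\frac\mu n\sum_j\log(nx_j)\qquad\text{over }x>0,\ \sum_jx_j=1$$
*equals $\frac32\mu-\mu\log\mu+(1-\mu)s+O(\kappa n^{-c})$.*

*Proof.* For a monotone function $f$, the mean $\frac1n\sum f(\gamma_j)$ differs from $\int f\varrho$ by at most $|f(4)-f(0)|/n$. Together with $\varrho(x)=\frac{\sqrt x}\pi(1+O(x))$, this gives (4.1). In particular, $\zeta=O(\kappa\sqrt r)$.

We also use the classical integrals
$$\int\log|x-s|\,\varrho(x)\,dx=\frac12-s+\frac{s^2}4\quad(0\le s\le4),\qquad\int\frac{\varrho(x)}{x+a}\,dx=\frac{2+a-\sqrt{a^2+4a}}2\quad(a\ge0).$$
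The interval $[0,2\kappa]$ has mass $O(\kappa^{3/2})$. Hence, with errors $O(\kappa n^{-c})$,
$$\frac1n\sum_j\log\big((\gamma_j-s)_++\kappa^2\big)\approx\frac12-s,\qquad\frac1n\sum_j\log(\gamma_j+\kappa)\approx\frac12+\kappa. \tag{4.2}$$

For the lower bound, use $\zeta|x|\ge p^Tx$ and $\gamma_j+p_j=s+(\gamma_j-s)_+$. The objective is then at least
$$s-\kappa^2+\sum_j\Big[\big((\gamma_j-s)_++\kappa^2\big)x_j-\frac\mu n\log(nx_j)\Big].$$
Minimize each term over $x_j>0$ and apply (4.2).

For the upper bound, put $x_j'=\mu/(n(\gamma_j+\kappa))$ and $\rho=1-\sum x_j'=1-\mu+O(n^{-c})$. Take $x=x'+\rho x''$, where $x''=p/\sum p_j$. Then
$$\sum_j\gamma_jx_j''+\zeta|x''|=s,\qquad\sum_j\gamma_jx_j'=\mu-\kappa(1-\rho).$$
Also $|x'|^2=O(1/(n\sqrt\kappa))$, so $\zeta|x'|=O(\kappa^{3/2})$. The claim follows from the triangle inequality, $\log x_j\ge\log x_j'$ and (4.2). □

Define the concave function
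$$\Phi_\mu(y)=\min_{X\succ0,\ \mathbf{Tr}X=1}\Big[(B_0+B(y))\bullet X-\frac\mu n\log\det(nX)\Big],$$
and put
$$f_\mu=-2+\tfrac32\mu-\mu\log\mu,\qquad\varphi_\mu(t)=(1-\mu)\,t^{4/7}-(1-\tfrac\mu2)\,t^2 .$$
For $0\le\mu\le\frac12$ we have $\varphi_\mu''\le-1$. The maximizer of $\varphi_\mu$ is
$$t_\mu=\Big(\frac{4(1-\mu)}{7(2-\mu)}\Big)^{7/10}<\frac12,\qquad\text{with}\quad\frac{dt_\mu}{d\mu}\le-c. \tag{4.3}$$

**Lemma 4.2.** *W.o.p., for all $\mu\in[\frac1n,\frac12]$ and $t\in[0,1]$,*
$$\max_{|y|=t\sqrt\kappa}\Phi_\mu(y)\le f_\mu+\kappa\big(\varphi_\mu(t)+n^{-c}\big),\qquad\max_{|y|\le t\sqrt\kappa}\Phi_\mu(y)\ge f_\mu+\kappa\big(\varphi_\mu(t)-n^{-c}\big).$$

*Proof.* First fix $\mu$ and $\xi=t\sqrt\kappa>0$. For $\mathbf{Tr}X=1$, put $X^\circ=X-E/n$. In orthonormal coordinates, $B(y)\bullet X=\sqrt{2/n}\,y^T\Gamma X^\circ$ with a standard Gaussian matrix $\Gamma$. Conditionally on $B_0$, Lemma 2.4 compares this process with
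$$|y|\,B\bullet X+\sqrt{2/n}\,\|X^\circ\|_F\,g^Ty, \tag{4.4}$$
where $B$ is a new traceless GOE matrix. To have a compact domain, impose $X\succeq aE$ and let $a\downarrow0$. For each realization, the extrema below are eventually constant. Put
$$\mathcal M=\min_X\Big[(B_0+\xi B)\bullet X+\xi\sqrt{2/n}\,|g|\,\|X^\circ\|_F-\frac\mu n\log\det(nX)\Big].$$

The first maximum in the lemma has the form $\max_y\min_X$, and its comparison value is at most $\mathcal M$. By the minimax theorem, the second equals $\min_X\max_{|y|=\xi}$, whose comparison value is $\mathcal M$. Apply Lemma 2.4 to the negative of the first, and directly to the second. It then suffices to prove that $\mathcal M=f_\mu+\kappa\varphi_\mu(t)+O(\kappa n^{-c})$ w.o.p.

Let $\varsigma=\sqrt{1+\xi^2}$. The matrix $(B_0+\xi B)/\varsigma$ is traceless GOE. Replacing $X$ by its diagonal in an eigenbasis of this matrix does not increase the objective. Replacing $\|X^\circ\|_F$ by $\|X\|_F$ changes the objective by $O(\kappa^{7/4})$. So Lemma 2.5 gives
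$$\mathcal M=-2\varsigma+\varsigma I(\mu/\varsigma,\zeta)+O(\kappa n^{-c}),\qquad\zeta=\xi\sqrt{2/n}\,|g|/\varsigma .$$
W.o.p., $|g|^2=m(1+O(n^{-c}))$. By (4.1) and the definition of $\kappa$, this $\zeta$ corresponds to $s=\kappa(t^{4/7}+O(n^{-c}))$. Lemma 4.1 now yields the required value, because
$$-2\varsigma+\mu\log\varsigma=-2-(1-\tfrac\mu2)\xi^2+O(\kappa^2).$$

It remains to obtain uniformity. W.o.p. all $\|B_i\|\le3$. Then $\Phi_\mu$ is $3n$-Lipschitz in $y$, and $|\Phi_\mu(y)|=O(n)$ for $|y|\le1$. It is also concave and nondecreasing in $\mu$, hence $O(n^2)$-Lipschitz for $\mu\ge1/n$. A union bound over a grid of mesh $n^{-4}$ in $(\mu,t)$ completes the proof. □

**Lemma 4.3.** *Assume the conclusion of Lemma 4.2. For a normalized pair and $\mu\in[\frac1n,\frac12]$, let $v_j^2$ be the eigenvalues of $nXS/\mu$, and put*
$$\chi=\frac{2\mu}{n\kappa}\sum_j\psi_{\log}(v_j)+2n^{-c}.$$
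*If $\chi<\frac18$, then $\big|\,|y|/\sqrt\kappa-t_\mu\big|\le\sqrt{2\chi}$.*

*Proof.* Using $X$ as a trial point gives
$$\Phi_\mu(y')\le\lambda+X\bullet S-\frac\mu n\log\det(nX)\quad\text{for all }y'.$$
Writing $B_0+B(y)=S+\lambda E$ and then dropping the trace constraint gives
$$\Phi_\mu(y)\ge\lambda+\mu+\frac\mu n\log\det(S/\mu).$$
The two right-hand sides differ by $\frac{2\mu}n\sum\psi_{\log}(v_j)$.

Let $y'$ attain the second maximum of Lemma 4.2 for $t=t_\mu$. By concavity,
$$\Phi_\mu\ge f_\mu+\kappa\big(\varphi_\mu(t_\mu)-\chi+n^{-c}\big)$$
on the segment from $y'$ to $y$. So a point of this segment with norm $t\sqrt\kappa$, $t\le1$, satisfies $\frac12(t-t_\mu)^2\le\chi$. This excludes $t=1$. Hence the whole segment lies in the ball $|y|<\sqrt\kappa$, and the estimate applies to $y$. □

### 4.2 The length of a step

Let $P$ be the projection onto the eigenvectors of the $\lfloor n/4\rfloor$ smallest eigenvalues of $B_0$.

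**Lemma 4.4.** *There are constants $C_1,C_2$ such that, for each fixed $\rho\in(0,1)$, the following holds w.o.p.*

*(i) Every normalized pair with $|y|\le\sqrt\kappa$ has $\lambda\le-2+2\kappa$, and $\lambda_j(S)\ge c(j/n)^{2/3}$ for $j\ge C_1r$.*

*(ii) Every normalized pair has $\rho\sqrt{m/n}\,\|X\|_F\le B_0\bullet X+2+2\rho^2$.*

*(iii) For every unit vector $u$, we can write $B(u)=H+R$ with symmetric $H,R$ such that*
$$\|H\|\le4,\qquad|(E-P)HPx|\ge\tfrac14|Px|\ \text{ for all }x,\qquad\|R\|_F\le C_2\sqrt{m/n}.$$

*Proof.* (i) By Lemma 4.2,
$$\lambda\le\lambda_1(B_0+B(y))\le\Phi_{1/n}(y)\le-2+2\kappa .$$
Next fix $j\ge r$ and $\xi\le\sqrt\kappa$. Apply the second form of Lemma 2.4 to the minimum of $(B_0+B(y))\bullet X$ over $|y|=\xi$ and over all $X$ such that $jX$ is a projection of rank $j$. The second term of (4.4) is $O(\sqrt{\kappa m/(nj)})=O(\kappa)$.

By Lemma 2.5, the mean of the $j$ smallest eigenvalues of $B_0+B(y)$ is therefore at least $-2+c(j/n)^{2/3}-O(\kappa)$ w.o.p. A grid in $\xi$ and a union bound make this uniform. Since $(j/n)^{2/3}=\kappa(j/r)^{2/3}$, the claim follows for large $C_1$.

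(ii) Apply Lemma 2.4 to
$$\min_{X\succeq0,\ \mathbf{Tr}X=1}\ \max_{|y|=\rho}\Big[(B_0+B(y))\bullet X-\rho\sqrt{m/n}\,\|X^\circ\|_F\Big].$$
W.o.p. $2|g|^2\ge m$, and the comparison value is at least $\lambda_1(B_0+\rho B)\ge-2-\rho^2-o(1)$. For a normalized pair, $B(y)\bullet X=0$ for all $y$. Finally, $\sqrt{m/n}\,\|E/n\|_F=o(1)$.

(iii) Condition on $B_0$. Let $\mathcal K$ be the set of symmetric $H$ with $\|H\|\le3$ and $|(E-P)HPx|\ge\frac13|Px|$ for all $x$. For a fixed unit $u$, the block $(E-P)B(u)P$ is a rectangular Gaussian matrix. Its least singular value tends in probability to $(\sqrt3-1)/2>\frac13$; see [7]. Hence $B(u)\in\mathcal K$ with probability at least $\frac12$.

By Gaussian concentration, the Frobenius distance from $B(u)$ to $\mathcal K$ exceeds $a$ with probability at most $e^{-na^2/4}$. So w.o.p. this distance is $O(\sqrt{m/n})$ on a $\frac1{100}$-net of the unit sphere with at most $201^m$ points.

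Every unit vector can be written as $u_0+\sum_{k\ge1}a_ku_k$, with all $u_k$ in the net and $0\le a_k\le100^{-k}$. Add the corresponding decompositions. The resulting $H$ is within $3/99$ of an element of $\mathcal K$ in spectral norm, which proves (iii). □

**Lemma 4.5.** *There is a constant $h_0\in(0,\frac12)$ such that the following holds w.o.p. Let a normalized pair satisfy $|y|\le\sqrt\kappa$ and $n\lambda_{\max}(XS)\le h_0$. If $\Delta=B(u)-aE$ and $S\pm\Delta\succeq0$, then $|u|=O(\kappa^{3/4})$.*

*Proof.* Take $\rho=1/(1600C_2)$, where we may assume $C_2\ge1$, and take $h_0\le\rho^2$. Let $P_0$ project onto the eigenvectors of the $\lceil C_1r\rceil$ smallest eigenvalues of $S$. Put $Y=P_0XP_0$ and $U=Y^{1/2}$.

We have $nX\preceq h_0S^{-1}$, and Lemma 4.4(i) gives $\sum_{j\ge C_1r}1/\lambda_j(S)=O(n)$. For small $h_0$ it follows that
$$\tfrac12\le\mathbf{Tr}\,Y\le1,\qquad S\bullet Y=O(r/n)=O(\kappa^{3/2}). \tag{4.5}$$

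Since $B_0\bullet X=\lambda+X\bullet S\le-2+2\kappa+h_0$, Lemma 4.4(ii) gives $\sqrt{m/n}\,\|Y\|_F\le4\rho$. Hence every remainder $R$ in Lemma 4.4(iii) satisfies
$$\|R\|_F\|Y\|_F\le\tfrac1{400}. \tag{4.6}$$
In particular, for every vector $v$ and every matrix $N$,
$$|B(v)\bullet NYN^T|\le5\|N\|^2|v|. \tag{4.7}$$

By (4.5) and (4.7),
$$(B_0+2E)\bullet Y=S\bullet Y+(\lambda+2)\mathbf{Tr}\,Y-B(y)\bullet Y\le o(1).$$
Lemma 2.5 gives $B_0+2E\succeq c(E-P)-o(1)E$. Therefore
$$\|(E-P)U\|_F=o(1). \tag{4.8}$$

Now write $B(u)=|u|(H+R)$ as in Lemma 4.4(iii), and put $Z=(E-P)HPU$. Then $\frac1{32}-o(1)\le\|Z\|_F^2\le16$. From (4.6) and (4.8),
$$Z\bullet HU=\|Z\|_F^2+o(1),\qquad|Z\bullet RU|\le\tfrac1{100},\qquad Z\bullet U=o(1).$$
Moreover, $|\Delta\bullet Y|\le S\bullet Y$ and (4.7) give $|a|\le10|u|+2S\bullet Y$. For large $n$ we conclude that
$$Z\bullet\Delta U\ge\tfrac1{50}|u|-S\bullet Y .$$

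On the other hand, $\|S^{-1/2}\Delta S^{-1/2}\|\le1$, so
$$Z\bullet\Delta U\le(S\bullet ZZ^T)^{1/2}(S\bullet Y)^{1/2}.$$
Since $\lambda=B_0\bullet X-X\bullet S=O(1)$, inequality (4.7) gives $S\bullet ZZ^T=O(1)$. The lemma now follows from (4.5). □

### 4.3 Complexity bounds

**Theorem 4.6.** *Fix $\delta>0$ and $\theta\in(0,1)$, and let $n^{1/3+\delta}\le m\le n^{2-\delta}$. There is $c_0>0$ such that the Gaussian problem has the following property w.o.p. Let $1\le\Lambda\le n^{c_0}$. Consider any run of the generic algorithm, with arbitrary directions and step sizes, in which each step has height at most $\Lambda\mu$ and each outer iteration ends with*
$$\Psi_{\log}(V)\le c_0\,n^{1/5}m^{2/5}/\Lambda .$$
*Then the run has at least*
$$\frac{c_0}\Lambda\Big(\frac{n^2}m\Big)^{1/10}$$
*steps. They occur within a bounded number of consecutive outer iterations.*

*Proof.* We first pass to normalized pairs. The vector $b$ is independent of the traceless parts of the $A_i$. An orthogonal recombination of the constraints therefore brings them to the form
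$$A_1=\beta E-B_0,\qquad A_{i+1}=-B_i\quad(i\ge1),$$
where $\beta=|b|/n=\Theta(\sqrt m/n)$ w.o.p. A dual slack can be written as
$$S=(1-\beta a)E+aB_0+B(u).$$
Applying (2.1) with the starting point gives $\mathbf{Tr}X=X\bullet S+n\beta a$. The first constraint gives $\mathbf{Tr}X\ge n\beta/\|A_1\|\ge n\beta/3$.

Suppose that $X\bullet S\le n\beta/6$. Then $a\ge\frac16$. We also need an upper bound for $a$. Apply Lemma 4.2 with $\mu=1/n$, and use $\varphi_\mu(1)<\varphi_\mu(t_\mu)-c$ and concavity. They show that the maximum of $\Phi_{1/n}$ over all $y$ is attained in the ball $|y|\le\sqrt\kappa$, and is at most $-2+2\kappa$. So $\lambda_1(B_0+B(y))\le-\frac32$ for every $y$. Hence $S\succeq0$ forces $a\le\frac23$, and so $\mathbf{Tr}X\le n\beta$.

Thus $\hat X=X/\mathbf{Tr}X$ and $\hat S=S/a$ form a normalized pair with $y=u/a$, and
$$n\hat X\hat S=\omega XS\qquad\text{for some }\omega\in[1/\beta,\,18/\beta]. \tag{4.9}$$
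This map takes dual segments to segments.

Let $\mu_1$ be the first value of $\mu$ that is at most $\beta h_0/(18\Lambda)$. Let $\mu_2$ be the first value that is at most $\mu_1/36$. Both are reached, since $n\mu_2=\Theta(\sqrt m/\Lambda)>1$. Consider the $K$ steps between the ends of these two outer iterations.

At both ends, $\|V-E\|_F^2\le2\Psi_{\log}(V)\le n$, so the gap is at most $4n\mu_1\le n\beta/6$. On the steps between them, the gap is at most $n\Lambda\mu_1\le n\beta/6$. So (4.9) applies throughout, and $n\lambda_{\max}(\hat X\hat S)\le h_0$ on all these steps.

Let $\hat\mu_1,\hat\mu_2$ be the values of $\omega\mu$ at the two ends, and let $y^{(1)},y^{(2)}$ be the corresponding vectors $y$. By (4.9), both $\hat\mu_i$ are $\Theta(1/\Lambda)$, and
$$\tfrac1n\le\hat\mu_2\le\tfrac12\hat\mu_1\le\tfrac14 .$$
So (4.3) gives $t_{\hat\mu_2}-t_{\hat\mu_1}\ge c/\Lambda$.

Since $n\kappa=\Theta(n^{1/5}m^{2/5})$, Lemma 4.3 applies at both ends with $\chi=O(c_0/\Lambda^2)+2n^{-c}$. For small $c_0$ and large $n$ we obtain
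$$|y^{(1)}|+c\sqrt\kappa/\Lambda\le|y^{(2)}|<\sqrt\kappa .$$
Hence the polygonal path traced by $y$ has length at least $c\sqrt\kappa/\Lambda$ inside the ball $|y|\le\sqrt\kappa$.

Each step meets this ball in at most one segment. Lemma 4.5, applied at the midpoint of that segment, bounds its length by $O(\kappa^{3/4})$. Therefore $K\ge c\,\kappa^{-1/4}/\Lambda$, which is the assertion. □

**Corollary 4.7.** *For $n^{1/3+\delta}\le m\le n^{2-\delta}$, the following holds w.o.p. for the Gaussian problem.*

*(i) With a standard kernel, a fixed threshold and non-overshooting steps, the generic algorithm takes $\Omega((n^2/m)^{1/10})$ steps.*

*(ii) With $\psi_{\exp}$, a threshold $\tau\le cn^{1/5}m^{2/5}/\log^2n$ and arbitrary descent steps, it takes $\Omega((n^2/m)^{1/10}/\log^2n)$ steps.*

*Proof.* In both cases, $\Psi_{\log}=O(\tau)$ at the end of each outer iteration. In (i), $\|V\|=O(1)$ after each update, so Lemmas 2.2 and 2.3(iii) give $\Lambda=O(1)$. In (ii), Lemma 2.3(i) gives $\Lambda=O(\log^2n)$. □

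## 5 Concluding Remarks

We have shown that polynomial growth of the iteration count is not confined to specially constructed problems. On Max-Cut relaxations of dense random graphs satisfying (2.2), the long-step NT method gains no more than a constant factor over the short-step method when the gap is reduced by a large constant factor. The same holds for the kernel methods of Corollary 3.6(ii). On Gaussian problems with $m=n$ constraints, the methods of Corollary 4.7 need $n^{1/10}$ iterations, up to logarithms.

The results have the following limits.

- They concern feasible methods with straight steps of controlled height. Some such restriction is necessary, since any two feasible pairs are joined by one segment. Second-order correctors and unrestricted line searches are covered only when they satisfy the hypotheses of Theorem 3.4 or Theorem 4.6.
- For Gaussian problems we have proved no matching upper bound, and thresholds of order $n$ are not covered.
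- The bounds are asymptotic. We do not claim that they account for the counts in [23], where $n\le50$.

Theorem 3.4 also bears on the design of algorithms. Under its other hypotheses, a method that needs only $K$ steps must let the largest eigenvalue of $XS$ reach the order $\mu^2n/K^2$. A polylogarithmic method for these problems must therefore let some complementarity products rise far above their mean, and a kernel with a rapidly increasing growth term rules this out.
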